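# Hardness of pairwise node-connectivity augmentation in planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** For nodes $s,t$ of an undirected graph $G$, write $\kappa_G(s,t)$ for the largest size of a family of $st$-paths that share no internal node. In $k$-$D$-Connectivity Augmentation every pair $st$ in a given set $D$ has $\kappa_G(s,t)\ge k$, and we seek a cheapest subset of a given link set $\hat E$ whose addition raises all these values to at least $k+1$. Here $k$ is part of the input.

We prove that the problem admits no ratio $2^{\log^{1-\epsilon}n}$ even if $G\cup\hat E$ is planar and all links have cost 1, unless NP has randomized quasi-polynomial time algorithms. Polylogarithmic ratios are excluded unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Unconditionally, the standard biset LP has integrality gap $n^{\Omega(1)}$ on planar instances. The same bounds hold for the rooted and the subset versions of the problem on the projective plane, when links may join non-terminals. The hardness bounds also hold for pairwise edge-connectivity augmentation in planar digraphs.

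**Keywords** node-connectivity augmentation · planar graph · hardness of approximation · integrality gap

## 1 Introduction

### 1.1 Problems and results

Graphs are undirected unless stated otherwise, and $\kappa_G(s,t)$ is the largest size of a family of internally disjoint $st$-paths in $G$. The input to each of our problems includes an integer $k$, a graph $G=(V,E)$ on $n$ nodes, and a set $\hat E$ of **links** on $V$ with costs. The output is a cheapest feasible $J\subseteq\hat E$.

> **$k$-$D$-Connectivity Augmentation**
> A set $D$ of node pairs is given, with $\kappa_G(s,t)\ge k$ for all $st\in D$. A link set $J$ is feasible if $\kappa_{G\cup J}(s,t)\ge k+1$ for all $st\in D$.

> **$k$-$(T,s)$-Connectivity Augmentation**
> The rooted case, where $D=\{st:t\in T\}$.

> **$k$-$T$-Connectivity Augmentation**
> The subset case, where $D$ consists of all pairs in $T$. Links may have ends outside $T$.

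Nodes that appear in $D$ are **terminals**. An instance is **planar**, or **projective**, if the entire graph $G\cup\hat E$ embeds in the plane, or in the projective plane, respectively. A simple planar graph is at most 5-connected, but selected pairs of its nodes can have arbitrarily high connectivity. So planarity places no bound on $k$.

As Nutov [20] points out, a main method for such problems is to split them into a few subproblems that can be uncrossed. The obstacle is that a terminal of one pair may lie on a minimum cut of another. For the rooted problem this interference is recorded by a "mesh graph". Nutov shows that it is a forest when $k=2$, and deduces ratio $4\frac23$. For general $k$, the known decompositions have a number of parts polynomial in $k$.

It is natural to ask whether planarity limits the interference for all $k$, and thus gives a constant or polylogarithmic ratio. There is a precedent: Directed Steiner Forest, from which $k$-$D$-Connectivity Augmentation inherits its hardness in general graphs [16], has a polylogarithmic ratio in planar digraphs [5]. We show that the answer is negative.

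**Theorem 1** *Consider planar instances of $k$-$D$-Connectivity Augmentation with unit costs, in which the pairs in $D$ are disjoint and every non-terminal has degree at most 4 in $G\cup\hat E$. For any constants $c>0$ and $0<\epsilon<1$, no polynomial time algorithm achieves on these instances:*

(i) *ratio $\log^c n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*

(ii) *ratio $2^{\log^{1-\epsilon}n}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$;*

(iii) *ratio $n^{c/\log\log n}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^\delta})$ for every $\delta>0$.*

For the rooted and the subset problems, one cross-cap suffices.

**Theorem 2** *The bounds* (i)–(iii) *hold for projective unit cost instances of $k$-$(T,s)$-Connectivity Augmentation and of $k$-$T$-Connectivity Augmentation.*

Our next result needs no complexity assumption. The Biset-LP is the standard relaxation, recalled in Section 2.

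**Theorem 3** *There are a constant $\delta>0$ and infinitely many planar unit cost instances of $k$-$D$-Connectivity Augmentation on which the Biset-LP has integrality gap at least $n^\delta$. The same holds for projective instances of the two problems in Theorem 2.*

Hence any decomposition of the constraints of these instances into subproblems of constant integrality gap has $n^{\Omega(1)}$ parts.

Finally, consider the directed edge-connectivity variant, where $G$, $\hat E$ and $D$ are directed and paths need only be edge-disjoint. For $k=0$ it is Directed Steiner Forest.

**Theorem 4** *The bounds* (i)–(iii) *hold for planar unit cost instances of the directed edge-connectivity variant of $k$-$D$-Connectivity Augmentation.*

| problem | instances | previous | this paper |
|---|---|---|---|
| $k$-$D$ | planar | NP-hard | $2^{\log^{1-\epsilon}n}$ |
| $k$-$(T,s)$ and $k$-$T$ | projective | NP-hard | $2^{\log^{1-\epsilon}n}$ |
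| directed, edge-disjoint | planar | NP-hard | $2^{\log^{1-\epsilon}n}$ |

**Table 1** The lower bounds previously known to us, which follow from planar Steiner Tree [14], and our bounds under the assumption in Theorem 1(ii).

In our instances $k$ grows with $n$, and we claim nothing for fixed $k$. We also leave open the rooted and the subset problems in the plane itself.

Section 2 introduces a problem about shortest paths in a disk, and derives Theorems 1–4 from two reductions. Sections 3 and 4 give the reduction to this problem, and Section 5 gives the reduction from it.

### 1.2 Some previous and related work

For Survivable Network with node-connectivity requirements at most $k$, Chuzhoy and Khanna [7] obtain ratio $O(k^3\log n)$. They decompose the problem into element-connectivity instances, each of which admits ratio 2 [12]. The rooted augmentation problem decomposes into $O(k)$ uncrossable subproblems [19]. When $G$ itself is $k$-connected, Long, Mahabadi and Tarnawski [17] give ratio $O(k+\log n)$ for arbitrary $D$. When $D$ consists of all node pairs, the ratios of [20] are constant unless $k=n-o(n)$, and Belgi and Nutov [3] obtain a constant for every $k$.

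In general graphs, the hardness factor $2^{\log^{1-\epsilon}n}$ for Survivable Network is due to Kortsarz, Krauthgamer and Lee [15]. See [16,17] for augmentation by one, and [6] for rooted requirements. These are the lower bounds closest to ours. They start from Label Cover or from directed problems, and their graphs are not confined to any fixed surface. Theorem 1(ii) reaches the same factor in the plane, at the price of a randomized reduction.

Known results for planar network design point the other way. There are approximation schemes for Steiner Forest [2] and for unweighted spanning connectivity problems [18]. Node-weighted edge- and element-connectivity admit ratio $O(k)$ [4]. Directed Steiner Tree and Directed Steiner Forest admit logarithmic [13] and polylogarithmic [5] ratios, respectively.

Our proof uses several known ideas. Satisfying a monotone formula with few true variables is studied in [1,9]. Amplifying a gap by substituting an instance into itself, and reading a series-parallel network as a formula, are standard. The configuration of points and lines in Section 3 is the incidence example of Elekes [11], and geometry is used to prescribe shortest paths in [8].

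The hard formulas of [1,9] do not serve us directly, since our drawing needs the variables of each formula to appear in order along a straight line. We therefore build hard *ordered* formulas and distribute them randomly over many lines. We then realize all of them simultaneously by minimum node-cuts of one planar graph.

## 2 Preliminaries on bisets and geodesics

A **biset** is a pair $\mathbb A=(A,A^+)$ with $A\subseteq A^+\subseteq V$. An edge **covers** $\mathbb A$ if it joins $A$ to $V\setminus A^+$. Call $\mathbb A$ **tight** if $|A^+\setminus A|=k$, no edge of $G$ covers $\mathbb A$, and some pair in $D$ has one node in $A$ and the other in $V\setminus A^+$.

In our instances no two terminals are adjacent. By Menger's Theorem, $J$ is then feasible exactly when it covers every tight biset. The **Biset-LP** minimizes the cost of a vector $x\in\mathbb R_+^{\hat E}$ that gives total value at least 1 to the links covering each tight biset.

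We write $[m]=\{1,\dots,m\}$ and $x(S)=\sum_{e\in S}x_e$. All our reductions pass through the following problem.

> **Geodesic Blocking**
> *Input:* A connected graph $H$ drawn without crossings in a closed disk, integer edge lengths $w\ge0$, and a set $Z$ of edges of length 0, called **switches**. The graph meets the boundary of the disk exactly in $2N\ge4$ nodes $p_1,\dots,p_{2N}$ of degree 1, called **ports**, in this cyclic order. Every edge lies on a path between two ports.
> *Output:* A smallest $J\subseteq Z$ that meets every geodesic, where a **geodesic of index** $i\in[N]$ is a shortest $p_ip_{N+i}$-path.

A feasible $J$ is a **blocker**. A vector $x\in\mathbb R_+^Z$ is a **fractional blocker** if $x(Q\cap Z)\ge1$ for every geodesic $Q$. Let $\mathrm{opt}(H)$ and $\tau(H)$ be the integral and the fractional optimum. The **size** of the instance is $|E(H)|+w(E(H))$, so lengths are counted in unary.

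A Hitting Set instance consists of $q$ non-empty subsets of $[\mu]$. Put $L=\mu+q$, and let $\omega$ and $\omega^*$ be the minimum sizes of an integral and of a fractional hitting set. The only hardness result we use is the following.

**Fact 1 ([21,10])** *There is a constant $c_0>0$ such that, given a Hitting Set instance and an integer $\omega_0$, it is NP-hard to distinguish $\omega\le\omega_0$ from $\omega\ge c_0\omega_0\ln L$.*

We prove two reductions.

**Theorem 5** *There is a randomized algorithm that, given a Hitting Set instance and an integer $h\ge1$, computes in time $L^{O(h)}$ a number $K>0$ and a Geodesic Blocking instance $H$ of size $L^{O(h)}$ such that:*

(i) *$\mathrm{opt}(H)\le4K\omega^h$ and $\tau(H)\le4K(\omega^*)^h$;*

(ii) *with probability at least $7/8$, $\mathrm{opt}(H)\ge K(\omega/2)^h$.*

**Theorem 6** *From a Geodesic Blocking instance $H$ one can construct each of the following unit cost instances, in time polynomial in its size.*

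(i) *A planar instance of $k$-$D$-Connectivity Augmentation as in Theorem 1.*

(ii) *Projective instances of $k$-$(T,s)$- and of $k$-$T$-Connectivity Augmentation.*

(iii) *A planar instance of the directed edge-connectivity variant, whose optimum lies between $\mathrm{opt}(H)$ and $2\,\mathrm{opt}(H)$.*

*In* (i) *and* (ii) *the links correspond to the switches, the feasible solutions are exactly the blockers, and every fractional blocker is feasible for the Biset-LP.*

*Proof of Theorems 1, 2 and 4.* Suppose that one of the problems admits ratio $\rho(n)$. Theorems 5 and 6 give an instance with at most $L^{Ch}$ nodes, for an absolute constant $C\ge1$. Let $A$ be the cost of the approximate solution, and put $\rho=\rho(L^{Ch})$. With probability at least $7/8$ we have $K(\omega/2)^h\le A\le8\rho K\omega^h$, that is,
$$\omega\ \le\ 2(A/K)^{1/h}\ \le\ 2(8\rho)^{1/h}\,\omega .$$
So if $\rho^{1/h}=o(\log L)$, we decide the problem in Fact 1 in randomized time $L^{O(h)}$. It remains to choose $h$.

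(i) Take $h=\lceil2c\rceil$. Then $\rho^{1/h}=O(\sqrt{\log L})$, and the time is polynomial.

(ii) Take $h=\lceil\log^{1/\epsilon}L\rceil$. Then $\log\rho=(Ch\log L)^{1-\epsilon}\le Ch$. Thus $\rho^{1/h}=O(1)$, and the time is quasi-polynomial.

(iii) Take $h=\lceil L^{\delta'}\rceil$ for an arbitrarily small constant $\delta'>0$. Then
$$\log\rho=\frac{cCh\log L}{\log(Ch\log L)}\le \frac{cCh}{\delta'} .$$
Thus $\rho^{1/h}=O(1)$, and the time is $2^{O(L^{\delta'}\log L)}$. □

*Proof of Theorem 3.* Take the Hitting Set instance formed by all 7-element subsets of $[14]$. It has $\omega=8$ and $\omega^*\le2$. For every $h$, Theorem 5 shows that there is an instance $H$ of size $2^{O(h)}$ with $\mathrm{opt}(H)/\tau(H)\ge2^h/4$. Theorem 6 turns it into the required instances, with $n=2^{O(h)}$ and at least the same gap. □

## 3 Ordered formulas on lines

**Definition 1** An **ordered formula** on $[m]$ is a formula with binary gates $\vee,\wedge$ whose variables belong to $[m]$ and, read from left to right, are strictly increasing. For $x\in\mathbb R_+^m$, the value $f(x)$ is computed by reading $\vee$ as sum and $\wedge$ as minimum. A set $X\subseteq[m]$ **satisfies** $f$ if its characteristic vector has value at least 1; this is the usual Boolean notion.

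**Definition 2** Let $\Phi$ be a probability distribution on ordered formulas on $[m]$. A **solution** of $\Phi$ is a vector $x\in\mathbb R^m_+$ with $f(x)\ge1$ for every $f$ in the support of $\Phi$. Its **size** is $x([m])$. We say that $\Phi$ is **$\beta$-hard** if
$$\Pr_{f\sim\Phi}[X\text{ satisfies }f]\le|X|/\beta\qquad\text{for all }X\subseteq[m].$$

Hardness in this sense constrains also the sets that satisfy only a few formulas. This is what makes it multiplicative, and what allows us to sample.

**Lemma 1** *Given a Hitting Set instance, let $r=2\mu q$. There is an $(r\omega/2)$-hard distribution on ordered formulas on $[r\mu]$ that can be sampled in polynomial time. It has a $0,1$-solution of size $r\omega$ and a solution of size $r\omega^*$.*

*Proof* Split $[r\mu]$ into $r$ consecutive blocks, each a copy of $[\mu]$. In each block choose one of the $q$ sets, uniformly and independently, and take the disjunction of its elements in increasing order. Let $f$ be the conjunction of these $r$ disjunctions. Repeating an integral or a fractional hitting set in all blocks gives the two solutions.

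Let $X\subseteq[r\mu]$. The hardness inequality is trivial if $|X|\ge r\omega/2$. If $|X|<r$ then $X$ misses a block and satisfies no formula.

In the remaining case, more than $r/2$ blocks contain fewer than $\omega$ elements of $X$. In each of these blocks $X$ misses at least one of the $q$ sets. Since $\omega\le\mu$ and $|X|\ge r$,
$$\Pr[X\text{ satisfies }f]\le(1-1/q)^{r/2}\le e^{-\mu}\le\frac2\omega\le\frac{|X|}{r\omega/2}.\qquad\square$$

Let $\Phi,\Psi$ be distributions on ordered formulas on $[m]$ and $[m']$, respectively. Split $[mm']$ into $m$ consecutive copies of $[m']$. To sample from $\Phi\circ\Psi$, draw $f\sim\Phi$ and $g\sim\Psi$ independently, and replace each variable $z$ of $f$ by the copy of $g$ on block $z$. The resulting formula $f\circ g$ is ordered.

**Lemma 2** *If $\Phi$ is $\beta$-hard and $\Psi$ is $\beta'$-hard, then $\Phi\circ\Psi$ is $\beta\beta'$-hard. If $x,x'$ are solutions of $\Phi,\Psi$, then $x\otimes x'$ is a solution of $\Phi\circ\Psi$.*

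*Proof* Formula values are positively homogeneous, so $(f\circ g)(x\otimes x')=f(x)g(x')\ge1$.

For $X\subseteq[mm']$, let $X_z$ be its part in block $z$, and let $Y_g=\{z:X_z\text{ satisfies }g\}$. Then $X$ satisfies $f\circ g$ if and only if $Y_g$ satisfies $f$. Conditioning on $g$, the probability of this event is at most
$$\frac{\mathbb E_g|Y_g|}{\beta}\le\sum_{z}\frac{|X_z|}{\beta\beta'}=\frac{|X|}{\beta\beta'}.\qquad\square$$

Next we arrange that any two formulas share at most one variable. Let $P=[m]\times[6m^2]$, viewed as a set of points in the $(z,y)$-plane. Let $\mathcal L$ consist of the $N=9m^3$ lines
$$y=\sigma z+\theta,\qquad\sigma\in[3m],\quad\theta\in[3m^2].$$
Each line has one point in each of the $m$ columns of $P$, and each point lies on at most $3m$ lines.

For $x\in\mathbb R_+^P$ and a line $\ell=(\sigma,\theta)$, define $x^\ell\in\mathbb R_+^m$ by $x^\ell_z=x_{(z,\sigma z+\theta)}$. For $X\subseteq P$, define $X^\ell\subseteq[m]$ in the same way.

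**Lemma 3** *Let $\Phi$ be a $\beta$-hard distribution on ordered formulas on $[m]$. Draw $f_\ell\sim\Phi$ independently for each $\ell\in\mathcal L$.*

(i) *A solution of $\Phi$ of size $\alpha$ gives $x\in\mathbb R_+^P$ with $x(P)=6m^2\alpha$ and $f_\ell(x^\ell)\ge1$ for all $\ell$. If the solution is a $0,1$-vector, then so is $x$.*

(ii) *With probability at least $7/8$, every $X\subseteq P$ such that $X^\ell$ satisfies $f_\ell$ for all $\ell$ has $|X|>\frac32m^2\beta$.*

*Proof* For (i), give all points of column $z$ the value of the variable $z$.

For (ii), fix $X$ with $|X|\le\frac32m^2\beta$. Then
$$\sum_{\ell}\Pr[X^\ell\text{ satisfies }f_\ell]\le\sum_\ell\frac{|X^\ell|}\beta\le\frac{3m|X|}\beta\le\frac N2 .$$
These $N$ events are independent. By the inequality of arithmetic and geometric means, they all occur with probability at most $2^{-N}$. There are at most $2^{|P|}$ choices of $X$, and $2^{|P|-N}=2^{-3m^3}\le1/8$. □

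## 4 Proof of Theorem 5

Let an ordered formula $f_\ell$ on $[m]$ be given for every $\ell\in\mathcal L$. We draw each formula as a thin network along its line. We then choose lengths under which a geodesic cannot leave its own network.

### 4.1 Drawing the formulas

Fix $\ell=(\sigma,\theta)$. We describe a point by its abscissa $z$ and its **offset** $\eta=y-\sigma z-\theta$. For $0\le u<v\le m+1$, the **upper tent** and the **lower tent** over $[u,v]$ are the curves
$$\eta=\pm\frac{v-u}{4(m+1)^2}\,\min\{z-u,\ v-z\},\qquad u\le z\le v .$$
A tent consists of two segments, whose slopes differ from $\sigma$ by less than $1/2$. Away from its ends it has $0<|\eta|\le1/8$. If $[u',v']\subsetneq[u,v]$, then the upper tents over these two intervals can meet only at a common end, and the same holds for the lower tents.

For a subformula $g$ of $f_\ell$, let $\mathrm{lo}(g)$ be its smallest variable minus $1/4$, and let $\mathrm{hi}(g)$ be its largest variable plus $1/4$. Define a drawing $\Gamma(g)$ recursively.

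- If $g$ is a variable, then $\Gamma(g)$ is the segment of $\ell$ over $[\mathrm{lo}(g),\mathrm{hi}(g)]$.
- If $g=g_1\vee g_2$, add to $\Gamma(g_1)\cup\Gamma(g_2)$ the upper tent over $[\mathrm{hi}(g_1),\mathrm{lo}(g_2)]$.
- If $g=g_1\wedge g_2$, add to $\Gamma(g_1)\cup\Gamma(g_2)$ the upper tent over $[\mathrm{hi}(g_1),\mathrm{hi}(g_2)]$ and the lower tent over $[\mathrm{lo}(g_1),\mathrm{lo}(g_2)]$.

Here $\mathrm{hi}(g_1)<\mathrm{lo}(g_2)$, because the formula is ordered.

Put $\Lambda=15m^2$. The drawing $\Gamma_\ell$ consists of $\Gamma(f_\ell)$, the upper tents over $[0,\mathrm{lo}(f_\ell)]$ and $[\mathrm{hi}(f_\ell),m+1]$, and two straight **leads**. In the coordinates $(z,\eta)$, the left lead joins $(-\Lambda,0)$ to $(0,0)$, and the right lead joins $(m+1,0)$ to $(\Lambda,-2\theta)$. In the coordinates $(z,y)$, the two **ends** of $\Gamma_\ell$ are therefore the opposite points
$$(-\Lambda,\ \theta-\sigma\Lambda)\qquad\text{and}\qquad(\Lambda,\ \sigma\Lambda-\theta). \tag{1}$$

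A path is **rightward** if $z$ increases along it. A **route** of $\ell$ is a rightward path in $\Gamma_\ell$ between its ends.

**Lemma 4** *For every line $\ell=(\sigma,\theta)$ the following holds.*

(i) *Every segment of $\Gamma_\ell$ has slope in $(\sigma-\frac12,\sigma+\frac12)$ and lies on a route.*

(ii) *For $x\in\mathbb R_+^P$, the minimum of $x(Q\cap P)$ over the routes $Q$ of $\ell$ equals $f_\ell(x^\ell)$.*

(iii) *A rightward path between the ends of $\Gamma_\ell$ that uses only drawings of lines of slope $\sigma$ is a route of $\ell$.*

*Proof* The slope of the right lead differs from $\sigma$ by $2\theta/(\Lambda-m-1)\le6/13$. The tents were considered above, and all other segments have slope $\sigma$.

By induction, $\Gamma(g)$ lies over $[\mathrm{lo}(g),\mathrm{hi}(g)]$, and the intervals of two tents on the same side of $\ell$ either have disjoint interiors or are strictly nested. So the tents, the variable segments and the leads meet only at their ends.

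Consider the rightward paths in $\Gamma(g)$ from abscissa $\mathrm{lo}(g)$ to abscissa $\mathrm{hi}(g)$. If $g=g_1\vee g_2$, such a path traverses $\Gamma(g_1)$, the new tent, and $\Gamma(g_2)$. If $g=g_1\wedge g_2$, it traverses either $\Gamma(g_1)$ and then the new upper tent, or the new lower tent and then $\Gamma(g_2)$. In particular every segment lies on a route, which completes (i).

Points of $P$ have an integer offset and an integer abscissa in $[m]$. Hence tents and leads contain none of them, while the segment of a variable $z$ contains just $(z,\sigma z+\theta)$. Induction on the formula now gives (ii).

We prove (iii). For $z\le m+1$, the value $y-\sigma z$ on $\Gamma_\ell$ is within $1/8$ of $\theta$. So the drawings of lines of slope $\sigma$ are disjoint there. Along the right lead this value changes linearly from $\theta$ to $-\theta$, so the right leads of these drawings meet only at their common midpoint. The path stays in $\Gamma_\ell$ up to that point. After it, only the lead of $\Gamma_\ell$ reaches the required end. □

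### 4.2 Choosing the lengths

Superimpose all the drawings. By Lemma 4(i), segments that come from lines of different slopes are not parallel. So no two segments overlap.

Let $H_0$ be the plane graph whose nodes are the ends of the segments, their intersection points, and the points of $P$ that lie on the drawings. Every edge of $H_0$ belongs to exactly one drawing. There are $O(m^4)$ segments, so $H_0$ has $O(m^8)$ nodes and edges and can be computed in time polynomial in $m$.

For $j=0,\dots,3m$ let $\varphi_j(z,y)=y-(j+\frac12)z$. Let $\mathrm{rank}_j(v)$ be the number of nodes $u$ of $H_0$ with $\varphi_j(u)<\varphi_j(v)$. Define
$$w(uv)=\sum_{j=0}^{3m}\bigl|\mathrm{rank}_j(u)-\mathrm{rank}_j(v)\bigr| .$$
These lengths are positive integers, bounded by a polynomial in $m$.

**Lemma 5** *The shortest paths of $H_0$ between the ends of $\Gamma_\ell$ are exactly the routes of $\ell$.*

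*Proof* Traverse rightward an edge that comes from a line of slope $\sigma$. By Lemma 4(i), $\varphi_j$ strictly increases for $j<\sigma$ and strictly decreases for $j\ge\sigma$, and so does $\mathrm{rank}_j$. Call this sign pattern $\sigma$. Different slopes have different patterns. A leftward traversal has none of these patterns, since it decreases $\mathrm{rank}_0$.

Let $\ell$ have slope $\sigma$, and let $u,v$ be the left and the right end of $\Gamma_\ell$. Every $uv$-path has length at least $\sum_j|\mathrm{rank}_j(u)-\mathrm{rank}_j(v)|$. Equality holds if and only if every rank is monotone along the path. A route attains equality, and shows that the total change of the ranks from $u$ to $v$ has pattern $\sigma$.

Thus every route is a shortest path, and every step of a shortest path has pattern $\sigma$. By Lemma 4(iii), such a path is a route. □

No edge of $H_0$ is vertical. Split each node that belongs to $P$ into two nodes, one keeping the edges on its left and the other the edges on its right. Join the two by a switch of length 0, and identify this switch with the point of $P$. We obtain a plane graph $H$ with switch set $Z\subseteq P$.

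Contracting the switches maps a path of $H$ to a walk of $H_0$ of the same length. Conversely, a route lifts to a path of $H$, which uses the switch of every point of $P$ on the route. So by Lemmas 4(ii) and 5, for all $x\in\mathbb R_+^P$,
$$\min\{x(Q\cap Z):Q\text{ is a shortest path of }H\text{ between the ends of }\Gamma_\ell\}=f_\ell(x^\ell). \tag{2}$$

As the disk take a tall rectangle with sides $z=\pm\Lambda$. Since $1\le\theta\le3m^2<\Lambda$, the $2N$ ends in (1) are distinct, and they have degree 1. Number the left ends from top to bottom, and then the right ends from bottom to top. By (1), each drawing joins $p_i$ to $p_{N+i}$ for some $i$.

Hence any two drawings intersect, and $H$ is connected. By Lemma 4(i) every edge lies on a path between two ports. So $H$ is a Geodesic Blocking instance, and its size is polynomial in $m$.

We can now finish the proof of Theorem 5. Let $\Phi$ be the composition of $h$ copies of the distribution in Lemma 1, so that $m=(r\mu)^h=L^{O(h)}$. By Lemma 2, $\Phi$ is $(r\omega/2)^h$-hard, and it has a $0,1$-solution of size $(r\omega)^h$ and a solution of size $(r\omega^*)^h$.

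Draw the formulas $f_\ell$ from $\Phi$, build $H$, and put $K=\frac32m^2r^h$. By (2), Lemma 3(i) gives part (i) of the theorem, and Lemma 3(ii) gives part (ii). □

## 5 Reduction to connectivity augmentation (Theorem 6)

By planar duality, paths between ports become cuts. We attach terminals to the dual graph so that the minimum cuts of the $i$th pair are the geodesics of index $i$. A terminal attached to two distant nodes forces both onto its side of its own minimum cuts. For any other pair it can be deleted at a cost of 1, so it hardly affects the other cuts.

At first only the terminals have node capacity 1. The other nodes are dealt with in Section 5.4.

### 5.1 The dual graph

The graph $H$ divides the disk into **regions**. Let $R_j$ be the region containing the boundary arc from $p_j$ to $p_{j+1}$, with indices modulo $2N$. These **outer regions** are distinct, since $H$ is connected. The two sides of any edge are distinct regions, since the edge lies on a path between ports.

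For a set $U$ of regions, let $\delta(U)$ be the set of edges of $H$ with exactly one side in $U$. We say that $U$ **crosses** the port $p_j$ if it contains exactly one of $R_{j-1},R_j$. The number of crossed ports is even. For $1\le a<b\le2N$, the set $U$ has **type** $(a,b)$ if its outer regions are exactly $R_a,\dots,R_{b-1}$.

**Fact 2** *If $U$ has type $(a,b)$, then $\delta(U)$ contains a $p_ap_b$-path. Every $p_ap_b$-path equals $\delta(U)$ for some $U$ of type $(a,b)$.*

Indeed, $p_a$ and $p_b$ are the only nodes of odd degree in $\delta(U)$. For the second statement, take the regions on the appropriate side of the path.

Put
$$\Delta=w(E(H))+2N+1,\qquad k=10N\Delta .$$
Given integers $B_1,\dots,B_{2N}\ge3N\Delta$, form a multigraph $G_0$ with one node for each region, as follows.

- For every edge $e$ of $H$, join its two sides by $w(e)$ parallel edges.
- For every $j$, add $B_j$ further edges between $R_{j-1}$ and $R_j$.
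- For every switch, create a link of cost 1 between its two sides.

We identify links with switches. All edges and links can be drawn in the disk without crossings, with each node $R_j$ placed on its boundary arc.

We will add to $G_0$ at most $2N$ terminals, whose neighbors are outer regions. To **tie** a terminal to a region is to join them by $k+1$ parallel edges.

For $J\subseteq Z$ and terminals $s,t$, let $\lambda_J(s,t)$ be the maximum number of edge-disjoint $st$-paths in $G_0\cup J$ no two of which share an internal terminal. By Menger's Theorem, $\lambda_J(s,t)$ is the minimum, over all sets $U$ of regions, of
$$\mathrm{cut}_J(U)=w(\delta(U))+|J\cap\delta(U)|+\sum_{j:\,U\text{ crosses }p_j}B_j+e(s,U)+e(t,\bar U)+\mathrm{sp}(U). \tag{3}$$
Here $e(s,U)$ counts the edges from $s$ to $U$, and $e(t,\bar U)$ counts the edges from $t$ to regions outside $U$. The term $\mathrm{sp}(U)$ counts the terminals other than $s,t$ that have neighbors both in $U$ and outside $U$.

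To see (3), fix the set $U$ of regions on the side of $t$. A terminal counted by $\mathrm{sp}(U)$ contributes at least 1 to the cut, and deleting it contributes exactly 1. Any other terminal can join the side of its neighbors at no cost.

**Lemma 6** *If $\mathrm{cut}_J(U)\le k$, then $U$ contains every region tied to $t$, contains no region tied to $s$, and crosses at most two ports.*

*Proof* A violated tie contributes $k+1$ to (3), and four crossed ports contribute at least $12N\Delta>k$. □

Each construction below has one pair of terminals for every $i\in[N]$. Let $d_i$ be the length of a geodesic of index $i$. Let $c_i=d_i+\mathrm{sp}(U)$, where $U$ has type $(i,N+i)$ and $\mathrm{sp}$ is taken for the $i$th pair. This number is determined once the neighbors of the terminals are fixed, and $0\le c_i<\Delta$.

### 5.2 Pairs in the plane

For each $i\in[N]$ add terminals $s_i,t_i$, and let $D=\{s_it_i:i\in[N]\}$. Tie $s_i$ to $R_0$ and to $R_{N+i}$; these coincide for $i=N$. Tie $t_i$ to $R_i$, and join it to $R_0$ by $\pi_i$ parallel edges. The numbers are
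$$B_j=(5N-j)\Delta,\qquad\pi_i=(N+2i)\Delta-c_i>0 ,$$
so that $B_i+B_{N+i}+\pi_i=k-c_i$.

Every terminal is adjacent to $R_0$ and to at most one other outer region. Hence the terminals can be drawn outside the disk without crossings.

**Lemma 7** *For every $J\subseteq Z$ we have $\lambda_J(s_i,t_i)\ge k$. Equality holds if and only if some geodesic of index $i$ avoids $J$.*

*Proof* Suppose that $\mathrm{cut}_J(U)\le k$. By Lemma 6, $U$ contains $R_i$, omits $R_0$ and $R_{N+i}$, and crosses exactly two ports. So it has a type $(a,b)$ with $a\le i<b\le N+i$.

If $(a,b)\ne(i,N+i)$, then $B_a+B_b\ge B_i+B_{N+i}+\Delta$. This gives the contradiction
$$\mathrm{cut}_J(U)\ge B_a+B_b+\pi_i\ge k-c_i+\Delta>k .$$
Hence $U$ has type $(i,N+i)$. For every set of this type, (3) becomes
$$\mathrm{cut}_J(U)=k+\bigl(w(\delta(U))-d_i\bigr)+|J\cap\delta(U)| . \tag{4}$$

By Fact 2, $\delta(U)$ contains a $p_ip_{N+i}$-path. So (4) is at least $k$, and if it equals $k$ then this path is a geodesic that avoids $J$. Conversely, a geodesic of index $i$ that avoids $J$ equals $\delta(U)$ for a set $U$ of this type, and then (4) equals $k$. □

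### 5.3 A common root in the projective plane

Now add instead a root $s$ tied to $R_0$, and terminals $t_1,\dots,t_N$, where $t_i$ is tied to $R_i$ and to $R_{N+i-1}$. The $i$th pair is $st_i$. For $i\in[N]$ put
$$B_i=(5N-2i)\Delta,\qquad B_{N+i}=(5N+2i)\Delta-c_i ,$$
so that $B_i+B_{N+i}=k-c_i$.

To embed the graph, choose on the boundary of the disk a point $u_i$ in the arc of $R_i$ and a point $v_i$ in the arc of $R_{N+i-1}$, in the cyclic order $u_1,\dots,u_N,v_1,\dots,v_N$. The complement of a disk in the projective plane is a Möbius strip. In this strip the pairs $u_iv_i$ can be joined by disjoint curves. Place $t_i$ on the $i$th curve, and draw its edges along that curve. The root has a single neighbor and is placed next to it.

**Lemma 8** *For every $J\subseteq Z$ we have $\lambda_J(s,t_i)\ge k$, with equality if and only if some geodesic of index $i$ avoids $J$. Moreover, $\lambda_J(t_i,t_j)\ge k+1$ for $i\ne j$.*

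*Proof* Suppose that $\mathrm{cut}_J(U)\le k$ for the pair $st_i$. By Lemma 6, $U$ has a type $(a,b)$ with $a\le i$ and $b\ge N+i$. The sequence $B_1,\dots,B_N$ decreases and the sequence $B_{N+1},\dots,B_{2N}$ increases, both in steps of at least $\Delta$.

So any such type other than $(i,N+i)$ gives $\mathrm{cut}_J(U)\ge k-c_i+\Delta>k$. For type $(i,N+i)$ equation (4) holds, and we conclude as in Lemma 7.

Let $i<j$. By Lemma 6, a cut of value at most $k$ between $t_i$ and $t_j$ separates $R_i,R_{N+i-1}$ from $R_j,R_{N+j-1}$ and crosses at most two ports. But $i<j\le N+i-1<N+j-1$. Hence these two pairs of regions either share a region or alternate around the disk. In the first case they cannot be separated, and in the second at least four ports are crossed. □

Thus the rooted requirement for $T=\{t_1,\dots,t_N\}$ and the subset requirement for $T\cup\{s\}$ have the same feasible solutions, namely the blockers.

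### 5.4 Unit capacities on all nodes

Take either construction. Replace every region node, of degree $d$ in $G_0\cup Z$, by a $d\times d$ grid. Attach its $d$ edges and links to the $d$ nodes of the first row, one to each, in their cyclic order.

Let $G$ be the resulting graph and $\hat E$ its link set. Then $G\cup\hat E$ is simple and embeds in the same surface, and all its non-terminals have degree at most 4. Its size is polynomial in the size of $H$.

**Lemma 9** *$\kappa_{G\cup J}(s,t)=\lambda_J(s,t)$ for all terminals $s,t$ and all $J\subseteq Z$.*

*Proof* Contracting the grids turns internally disjoint paths into edge-disjoint walks that share no internal terminal. Hence $\kappa_{G\cup J}(s,t)\le\lambda_J(s,t)$.

Conversely, take $\lambda=\lambda_J(s,t)$ paths in $G_0\cup J$ as in the definition, directed from $s$ to $t$. In each grid they enter at some first-row nodes and leave at equally many others. Repeatedly pair an entry with an exit such that no unpaired entry or exit lies between them. Any two of the resulting column intervals are disjoint or strictly nested, and all their ends are distinct.

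Join a pair in columns $a<b$ by going down column $a$ to row $b-a$, along this row, and up column $b$. Direct this path from the entry to the exit. The paths obtained in one grid are node-disjoint, because an inner pair uses only columns strictly between $a$ and $b$ and rows of index less than $b-a$.

In the resulting directed subgraph, $s$ has out-degree $\lambda$ and in-degree 0. Every node other than $s,t$ has equal in-degree and out-degree, at most 1. So the subgraph contains $\lambda$ internally disjoint $st$-paths. □

By Lemmas 7–9 we obtain valid instances as in Theorem 6(i) and (ii), and their feasible solutions are exactly the blockers.

For the statement about the LP, let $x$ be a fractional blocker and let $\mathbb A$ be a tight biset. The set $J$ of links that do not cover $\mathbb A$ is infeasible, so some geodesic $Q$ avoids $J$. All switches of $Q$ then cover $\mathbb A$, and their total value is $x(Q\cap Z)\ge1$. This proves parts (i) and (ii) of Theorem 6, including its last sentence.

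### 5.5 Directed graphs

Use the construction of Section 5.2 with $c_i=d_i$, and without grids. Replace every edge between regions, and every link, by two opposite arcs. Direct the edges at $s_i$ away from $s_i$, and the edges at $t_i$ towards $t_i$. The instance is planar.

No path can pass through a terminal. So the maximum number of edge-disjoint $s_it_i$-paths is the minimum of (3) with two changes: the term $\mathrm{sp}(U)$ is dropped, and only the chosen links that enter $U$ are counted.

The proof of Lemma 7 now shows that this number is at least $k$, and that taking both orientations of a blocker is feasible. It also shows that the switches underlying any feasible solution form a blocker. Hence the optimum lies between $\mathrm{opt}(H)$ and $2\,\mathrm{opt}(H)$, and Theorem 6 is proved. □
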